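# One Program, all Databases? - On the Faithful Parameters of Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probabilistic logic program uses the same few probabilities on infinitely many databases. We ask which choices of these probabilities are causally faithful on all databases at once, assuming that each database admits some faithful choice. By Meek's argument almost every choice is. We show that nevertheless no rational choice need be: for a program structure with two negation-free random clauses, the faithful choices are exactly the algebraically independent ones. Further, we determine all sets of faithful choices that occur. They are the complements of the recursively enumerable unions of zero sets of non-zero integer polynomials. Finally, the number of digits that faithful parameters need in the worst case is linear in the size of the grounding, up to logarithmic factors.

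**Keywords:** Probabilistic Logic Programming; Causal Faithfulness; Shared Parameters; Algebraic Independence; Causal Structure Discovery

## 1 Introduction

Causal structure discovery relies on faithfulness, i.e. on a distribution having only those independencies that its graph enforces. The usual justification is Meek's theorem that the unfaithful parameters of a Bayesian network form a null set [Me95]. Rückschloß and Weitkämper [RW] appeal to this theorem when they distinguish program structures by their Pearl identifiers. They assume that every database admits a faithful choice of parameters, and they leave the analogue of Meek's theorem for programs open. A learned program, however, comes with a single choice of parameters, which has to serve for every database.

**Example 1** *Assume that an individual may become wealthy through a lottery ticket, or through a venture with two wealthy backers, who may coincide. A learning algorithm returns the following clauses:*

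```
wealth(I) : 0.1 :- ticket(I,K).
wealth(I) : 0.7 :- wealth(I1), wealth(I2), venture(I,I1,I2,K).
```

*We discard all cyclic databases and all databases on which no parameters are faithful. Almost every pair of probabilities is then faithful on all remaining databases. Is $(0.1, 0.7)$ such a pair? If not, can we repair it by changing the twentieth digit?*

In this contribution we show that both answers are negative: every pair of rational probabilities fails on one of the remaining databases. We then characterize the sets of faithful parameters of arbitrary program structures. This determines exactly how much of Meek's theorem holds for programs.

The closest earlier result states that programs without negated causes are faithful on singly connected ground graphs [RW23]. Our two constructions show that all rational parameters can be lost once either hypothesis is dropped. For a single graph, Boeken, Forré and Mooij [BFM24] show that the faithful parameters of regular analytic families are open and dense as soon as one exists. Uhler et al. [Uh13] show that nearly unfaithful Gaussian parameters can have large volume. Neither work considers one parameter vector on infinitely many graphs. Recent work on the causal reading of learned programs assumes faithfulness [WRW26].

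Encoding polynomials in configurations is the idea behind Mnëv's universality theorem [Mn88], and Boege [Bo21] has applied it to systems of Gaussian independence constraints. Here we have to encode a polynomial in a single independence statement, using a fixed set of clauses, while controlling all other statements.

## 2 Preliminaries

We use the syntax and semantics of [RW] and recall what we need.

**Definition 1 (Program Structure & Grounding)** *A **program structure** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ consists of $n$ random clauses $\mathbf R$, a stratified Datalog program $\mathbf I$ and integrity constraints $\mathbf C$. A random clause has a random atom as its head, random literals as its **causes** and logical literals as its **condition**. A **database** for $\mathbf P$ is a finite structure with non-empty sorts that satisfies $\mathbf C$ after applying $\mathbf I$.*

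*Each interpretation of the variables of a random clause that satisfies its condition yields a **ground clause**. Its **body** is the set of its ground causes, and it is a **fact** if the body is empty. The ground random atoms are called **ground variables**. The **ground graph** has an edge $u\to v$ whenever $u$ occurs in a body for $v$.*

We assume that all ground graphs are acyclic. Under a **choice of parameters** $\pi\in[0,1]^n$, each ground instance of the $i$-th clause is active with probability $\pi_i$, independently of all others. A ground variable is true if one of its active clauses has a true body. This defines a Bayesian network on the ground graph.

A variable like `K` in Example 1 allows several ground clauses with the same head and body. We call their number the **multiplicity** of the body. For readability we repeat variables in clauses instead of writing equalities.

Let $A,B$ be ground variables and let $s$ be an assignment to a set $S$ of further ground variables. Then $A$ and $B$ are dependent given $s$ if and only if

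$$D_{A,B,s}:=P(A=1,B=1,s)\,P(s)-P(A=1,s)\,P(B=1,s)\neq0 .$$

We call $\pi$ **faithful** on a database if such an $s$ exists whenever $A$ and $B$ are d-connected given $S$ in the ground graph [Pe88]. The corresponding statement for sets of variables then follows.

**Definition 2 (Generic Faithfulness & Faithful Locus)** *We call $\mathbf P$ **generically faithful** on a database if some choice of parameters is faithful on it, and generically faithful if this holds on every database. The **faithful locus** $\operatorname{Faith}(\mathbf P)$ is the set of all $\pi\in(0,1)^n$ that are faithful on every database.*

Generic faithfulness is Assumption 3 of [RW]. The argument of [Me95] gives the following.

**Proposition 1** *For every database $\mathcal E$ one can compute a polynomial $\Phi_{\mathcal E}\in\mathbb Z[\pi_1,\dots,\pi_n]$ such that $\pi$ is faithful on $\mathcal E$ if and only if $\Phi_{\mathcal E}(\pi)\ne0$. Hence, if $\mathbf P$ is generically faithful, $\operatorname{Faith}(\mathbf P)$ contains every $\pi\in(0,1)^n$ whose entries are algebraically independent over $\mathbb Q$. In particular, it has measure one.*

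*Proof.* Each $D_{A,B,s}$ is an integer polynomial in $\pi$. Take the product of $\sum_s D_{A,B,s}^2$ over all d-connected triples $(A,B,S)$. □

Finally, the standard proof of Trakhtenbrot's theorem shows which databases constraints can select.

**Lemma 1** *Let $\mathbf R$ be a set of random clauses whose conditions use only database predicates. Let $\mathcal K$ be a recursively enumerable, isomorphism-closed class of finite structures for these predicates. After adding one sort and some database predicates, we find a non-recursive $\mathbf I$ and a constraint $\mathbf C$ such that the reducts of the databases of $(\mathbf R,\mathbf I,\mathbf C)$ are exactly the members of $\mathcal K$.*

The new symbols do not occur in $\mathbf R$, so they do not affect the groundings. By Proposition 1 it is decidable whether $\mathbf R$ is acyclic and generically faithful on a given structure. We write $\mathbf R^{\max}$ for a program structure that admits exactly these structures in the sense of Lemma 1.

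## 3 Main Results

By Proposition 1, parameters drawn uniformly at random are almost surely faithful on all databases. The parameters of an actual program are rational, which leads to our first problem.

**Problem 1** *Does the faithful locus of a generically faithful program structure contain a rational point?*

Let $\mathbf R_+$ consist of the two clauses of Example 1 with unspecified probabilities. Already for these clauses the faithful locus is as small as Proposition 1 permits.

**Theorem 1 (No Rational Faithful Parameters)** *Let $\pi\in(0,1)^2$ have algebraically dependent entries. Then there is a database on which $\mathbf R_+$ is acyclic and generically faithful, but on which $\pi$ is not faithful. Hence*

$$\operatorname{Faith}(\mathbf R_+^{\max})=\{\pi\in(0,1)^2:\ \pi_1,\pi_2\text{ are algebraically independent over }\mathbb Q\}.$$

Without negated causes all influences are positive, so we produce cancellation by conditioning. We show that likelihood ratios can be added as well as multiplied. This lets us balance a positive dependence against a negative one along a prescribed curve. The balance holds for one value of the conditioning set, and a chain of conjunctions cuts the dependence for all other values.

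**Problem 2** *Which sets are faithful loci of generically faithful program structures?*

To solve this problem we need exact control over the unfaithful parameters of a database. For $n\ge2$ let $\mathbf R_n$ consist of the following clauses, where the first line is repeated for every $i\in\{1,3,4,\dots,n\}$ and the last clause has the parameter $\pi_2$:

```
w(V) : _ :- fact_i(V).
w(V) : _ :- w(U1), w(U2), w(U3), \+w(U4), \+w(U5), \+w(U6),
            rule(V,U1,U2,U3,U4,U5,U6,K).
```

**Theorem 2 (Every Polynomial Is an Obstruction)** *For every $Q\in\mathbb Z[\pi_1,\dots,\pi_n]$ one can compute a database $\mathcal E_Q$ for $\mathbf R_n$ with a singly connected ground graph such that the following holds for all $\pi\in(0,1)^n$:*

*a) Every assignment to the ground variables has positive probability.*

*b) If $Q(\pi)\neq0$, then $\pi$ is faithful on $\mathcal E_Q$.*

*c) If $Q(\pi)=0$, then two adjacent ground variables are independent.*

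**Example 2** *For $Q=10\pi_2-7$ we obtain a database on which the program is faithful unless its last clause has probability exactly $0.7$. At this value, a discovery algorithm that separates independent variables deletes a true edge, even with a perfect independence oracle. For $Q=0$ we see that generic faithfulness can fail on a tree without any deterministic relation.*

We can now solve Problem 2.

**Theorem 3 (Classification of Faithful Loci)** *For $n\geq2$ and $F\subseteq(0,1)^n$ the following statements are equivalent:*

*a) $F$ is the faithful locus of a generically faithful program structure with $n$ random clauses.*

*b) There is a recursively enumerable set $\mathcal Q$ of non-zero integer polynomials such that $F=\{\pi\in(0,1)^n: Q(\pi)\ne0\text{ for all }Q\in\mathcal Q\}$.*

*c) Statement a) holds with the random clauses $\mathbf R_n$, a non-recursive Datalog part and singly connected ground graphs.*

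For $n=1$ the only locus is $(0,1)$. Indeed, if the only random clause has causes, all sources of the ground graph are constant, so generic faithfulness excludes edges.

Every rational point is the zero set of a sum of squares of integer polynomials. Hence Theorem 3 yields:

**Corollary 1** *Every recursively enumerable set of rational points in $(0,1)^2$ is the complement of the faithful locus of a generically faithful program structure. In particular, there is one such structure with two random clauses for which it is undecidable whether given rational parameters are faithful on all databases.* □

Finally, one may ask for faithfulness only up to a given size. The **ground size** of a database is the number of its ground variables and ground clauses.

**Theorem 4 (Digits of Faithful Parameters)**

*a) For every generically faithful $\mathbf P$ there is a constant $\gamma$ with the following property. For all $N\ge2$, at least half of the vectors in $(0,1)^n$ whose entries have $\lceil\gamma N\log N\rceil$ binary digits are faithful on all databases of ground size at most $N$.*

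*b) Let $\pi\in(0,1)^2$, where $\pi_1$ is a quotient of two integers with at most $k\ge2$ binary digits. Then $\pi$ is unfaithful on a database for $\mathbf R_2^{\max}$ of ground size $O(k\log k)$.*

Thus $O(N\log N)$ digits always suffice, and $\Omega(N/\log N)$ digits can be necessary.

## 4 Conclusion

We have characterized the sets of parameters on which a generically faithful program structure is faithful for all databases. These sets have measure one, but they may have empty interior and contain no rational point. This happens even for two negation-free random clauses with at most two causes.

The criterion of [RW] for program structures is not affected, as it needs only one faithful choice per database. For a learned program, however, faithfulness on all databases is an additional hypothesis, and in general no rational perturbation of the parameters secures it. We leave open whether every set in Theorem 3 can also be obtained without negated causes.

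## Proof Appendix

Throughout we write $a=\pi_1$, $b=\pi_2$, $\bar a=1-a$ and $q=1-b$. We describe a database by listing the bodies of its ground variables. By repeating arguments, $\mathbf R_+$ provides every body with one or two atoms. Likewise, $\mathbf R_n$ provides every body with one to three positive and one to three negative literals. Multiplicities are one unless stated otherwise.

*Proof of Lemma 1.* Fix a Turing machine that accepts the encodings of the members of $\mathcal K$. As in [Li04, Chapter 9], a first-order sentence can state that the new predicates order all sorts and describe an accepting run on the encoding of the reduct. The new sort supplies the time steps and tape cells. The reducts of the finite models of this sentence are the members of $\mathcal K$. Every first-order sentence can be expressed by non-recursive normal clauses and one constraint [LT84]. □

Both constructions use the following well-known form of weak transitivity (cf. [Pe88]).

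**Lemma 2** *Let $A,B,X$ be Boolean variables, where $A$ and $B$ are independent and not constant. If $M_{\alpha\beta}:=P(X=1\mid A=\alpha,B=\beta)$ depends on both indices, then $A$ and $B$ are dependent given some value of $X$. This applies in particular if $X$ is correlated with both $A$ and $B$.*

*Proof.* Otherwise the matrices $(M_{\alpha\beta})$ and $(1-M_{\alpha\beta})$ are both singular. Their determinants differ by $M_{00}+M_{11}-M_{01}-M_{10}$, so $M_{\alpha\beta}=m+u\alpha+v\beta$ for some $m,u,v$. Then $0=\det M=-uv$, a contradiction. □

### Proof of Theorem 1

Let $\pi^*\in(0,1)^2$ be the given point. We regard

$$t=\frac{\bar a}{a},\qquad c=\frac{1-q^2}{1-q}=1+q,\qquad d=\frac{1-q^3}{1-q^2}$$

as rational functions of $(a,b)$. As the entries of $\pi^*$ are algebraically dependent, there is a non-zero integer polynomial $Q$ such that $\tilde Q:=Q(1/c,\,1/(c+t))$ vanishes at $\pi^*$. The functions $1/c$ and $1/(c+t)$ generate the field $\mathbb Q(a,b)$, so $\tilde Q$ is not the zero function.

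**The core.** *Coins* and *switches* are ground variables with one fact and no other clause. A *test* has no fact, so it is true with probability $1-q^k$ when $k$ of its bodies are true. Switches and tests are called *marked*. A *branch* at a coin $u$ is one of the following:

1. a test with the bodies $\{u\},\{w\}$ for a new switch $w$;
2. a test with the bodies $\{u\},\{w\},\{w'\}$ for new switches $w,w'$;
3. a test with the bodies $\{u\},\{v\}$ for a new coin $v$, together with finitely many branches at $v$.

Let $E$ be the event that all marked variables in the branches at $u$ are true. The *ratio* of $u$ is $R_u:=P(E\mid u=1)/P(E\mid u=0)$. It is a product with one factor for each branch. For the three kinds of branches these factors are

$$c,\qquad d,\qquad \frac{\bar a(1-q)+aR_v(1-q^2)}{aR_v(1-q)}=c+\frac t{R_v}. \tag{1}$$

Let $\mathcal M$ be the multiplicative monoid of all ratios that can be obtained in this way.

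**Lemma 3** *If $H$ is an integer polynomial in reciprocals of elements of $\mathcal M$, then $tH=R_1-R_2$ for some $R_1,R_2\in\mathcal M$.*

*Proof.* For $R,M\in\mathcal M$ we obtain from (1) that

$$cR+\frac tM=R\Big(c+\frac t{RM}\Big)\in\mathcal M .$$

Let $M_1,\dots,M_l\in\mathcal M$ and $k\ge l$. Start with $R=c^{k-l}$ and apply this step with $M=c^{l-j}M_j$ for $j=1,\dots,l$. We find $c^k+\sum_j t/M_j\in\mathcal M$. Now write $H$ as a difference of two sums of reciprocals and use the same $k$ for both sums. □

By Lemma 3 we can choose $R_1,R_2\in\mathcal M$ with

$$R_1-R_2=t\Big(\frac1d-\frac1{cd}+\tilde Q\Big)=\frac{qt}{cd}+t\tilde Q .$$

The *core* $C$ contains three coins $Y,U,U'$, two switches $w,w'$, a test $Z^+$ with the bodies $\{w\},\{Y,U\}$ and a test $Z^-$ with the bodies $\{w'\},\{Y\},\{U'\}$. In addition, it contains branches at $U$ and $U'$ such that $R_U=cdR_1$ and $R_{U'}=R_2$. Its underlying undirected graph is a tree.

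Condition on all marked variables being true. Given $Y$, the coins $U$ and $U'$ are independent. Their odds are $R_U/t$ and $cR_{U'}/t$ if $Y=0$, and they are $cR_U/t$ and $dR_{U'}/t$ if $Y=1$. Hence $Y$ is independent of the product $UU'$ if and only if

$$\Big(1+\frac t{R_U}\Big)\Big(1+\frac t{cR_{U'}}\Big)=\Big(1+\frac t{cR_U}\Big)\Big(1+\frac t{dR_{U'}}\Big). \tag{2}$$

Clearing denominators gives $(d-c)R_U+d(c-1)R_{U'}+(d-1)t=0$. Since $d-c=-q/c$ and $d-1=q^2/c$, this is equivalent to

$$R_U=cd\,R_{U'}+qt. \tag{3}$$

By our choice of ratios, (3) holds exactly where $\tilde Q=0$.

**The relays.** Let $Z_1,\dots,Z_m$ be the marked variables. We add ground variables $X_0,\dots,X_m$, called *relays*. Each relay has the bodies $\emptyset,\{Z_1\},\dots,\{Z_m\}$. Further, $X_0$ has the *main body* $\{U,U'\}$, and $X_i$ has the main body $\{X_{i-1},Z_i\}$ for $i\geq1$. The multiplicities of all these bodies will be chosen below.

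For any multiplicities, $\pi^*$ is unfaithful. Indeed, the path

$$Y\to Z^+\leftarrow U\to X_0\to\dots\to X_m$$

d-connects $Y$ and $X_m$ given $Z_1,\dots,Z_m$. Fix values for $Z_1,\dots,Z_m$. If some $Z_i$ is false, then $X_m$ depends only on which clauses of $X_i,\dots,X_m$ are active. If all are true, then $X_m$ depends on the core only through $UU'$, which is independent of $Y$ by (3). In both cases $Y$ and $X_m$ are independent.

**Generic faithfulness.** From now on we fix algebraically independent $a,b\in(0,1)$. It remains to find multiplicities for which this pair is faithful.

For every body of a relay, regard the probability that at least one of its copies is active as a free variable. Let $\theta$ be the vector of these variables. We will show that for each d-connected triple $(A,B,S)$, some $D_{A,B,s}$ is a non-zero polynomial in $\theta$.

This suffices. As the multiplicities vary, each coordinate of $\theta$ runs through the infinite set $\{1-\bar a^k:k\ge1\}$ or $\{1-q^k:k\ge1\}$. A finite product of non-zero polynomials cannot vanish on a product of infinite sets.

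To show that a polynomial is non-zero we may give $\theta$ the entries $0$ and $1$. In this way we can make a relay constantly true, make it a copy of any $Z_k$, or make it the conjunction of its main body. Relays that are not mentioned below are made constantly true.

Fix $S$ and put $S_C=S\cap C$. Let $\mathbf 1$ be the assignment that makes all of $S_C$ true.

**Lemma 4** *Given $\mathbf 1$, no variable in $C\setminus S$ is constant, and any two variables that are d-connected in $C$ given $S_C$ are dependent.*

*Proof.* Every test has two disjoint bodies. Hence every assignment to $C$ with at most one false variable has positive probability, which proves the first claim.

On a d-connecting path, sources outside $S$ alternate with tests, and all inner tests lie in $S$. Sum out the variables off the path. As $C$ is a tree, the joint table of the endpoints becomes a product of $2\times2$ matrices. Each source contributes a diagonal matrix with positive diagonal. Each test contributes a matrix in which its parents off the path are averaged independently, each being true with positive probability.

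For a test at an end of the path, this is a transition matrix with distinct rows. For an inner test other than $Z^+$, with parents $u,v$ on the path, the matrix is $(1-\kappa q^{u+v})$ for some $0<\kappa\le1$. Its determinant is $-\kappa b^2$. For $Z^+$ it is, up to transposition, $(1-\kappa q^{uv})$ or $(1-q^u\kappa^v)$ for some $0<\kappa<1$. These have the determinants $\kappa(1-\kappa)b$ and $-(1-\kappa)b$. Thus all factors are invertible. □

Call $A\in C\setminus S$ *linked* if it is marked, or if it is d-connected in $C$ given $S_C$ to a marked variable outside $S$. If $A$ is not linked, its *cell* $K$ consists of $A$ and the variables d-connected to it in $C$ given $S_C$.

A cell contains only coins. All tests adjacent to it lie in $S$, and all parents of these tests lie in $K\cup S$. Hence $K$ is d-separated in $C$ from the rest of $C$. If $K$ contains neither $U$ nor $U'$, it is also d-separated from all other variables in the whole ground graph, given $S$. We call $A$ *exposed* if it is linked or if its cell contains $U$ or $U'$.

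**Lemma 5** *Let $A$ and $B$ be exposed, and let them be equal or d-separated in $C$ given $S_C$. Then there is an assignment $s$ to $S_C$ of positive probability such that $\operatorname{Cov}(A,X_f\mid s)$ and $\operatorname{Cov}(B,X_f\mid s)$ are non-zero polynomials in $\theta$ for every $f$.*

*Proof.* We first consider $s=\mathbf 1$. If $A$ is linked through $Z_k$, we set $X_f=Z_k$ and apply Lemma 4.

Otherwise let $K$ be the cell of $A$. Using only main bodies, we set $X_f=UU'Z_1\cdots Z_f$. The product of the factors outside $K$ is independent of $K$ and has positive expectation. If $K$ contains just one of $U,U'$, Lemma 4 applies again.

If $K$ contains both, it also contains $Y$. Assume $A\neq Y$. Then $A$ is one of $U,U'$ or lies in a branch at one of them, say at $U$. Hence $A$ is independent of $UU'$ given $U$, and

$$\operatorname{Cov}(A,UU')=\frac{\operatorname{Cov}(A,U)\operatorname{Cov}(U,UU')}{\operatorname{Var}(U)}\ne0.$$

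The same arguments apply to $B$.

By symmetry we are left with the case that $A=Y$ and that its cell $K$ contains $U$ and $U'$. Let $V_1,\dots,V_r$ be the coins in $S$ that share a test with a coin of $K$. The evidence $V_i=1$ replaces $R_{V_i}$ by $\infty$ in (1), and the evidence $V_i=0$ replaces it by $0$. We need (2) to fail for the resulting ratios.

By (1), one of $R_U,R_{U'}$ is strictly monotone in $R_{V_i}\in[0,\infty]$, while the other does not depend on it. Moreover, (2) fails if exactly one of the two ratios is infinite, since $c\neq d$. In view of (3), equation (2) therefore holds for at most one value of $R_{V_i}$ when everything else is fixed. We distinguish three cases.

- If $r=0$, then (2) fails because $\tilde Q(a,b)\ne0$.
- If $r=1$, then at $\pi^*$ equation (2) holds for the original finite value of $R_{V_1}$. So it fails at $\pi^*$ for $R_{V_1}=\infty$. Hence the equation for $s=\mathbf 1$ is not an identity of rational functions, and it fails at $(a,b)$.
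- If $r\geq2$, choose $i$ such that $B$ does not lie in a branch at $V_i$. Give $V_i$ a value for which (2) fails and keep the rest of $S_C$ true.

In the last case the assignment that extends $s$ by making all other variables true still has positive probability. If $B\neq A$, then $B$ is linked within the branches at some $V_j$ with $j\ne i$. Given $V_j$, these branches are independent of the rest of $C$, so the argument for $B$ is unaffected. □

Now let $A$ and $B$ be d-connected given $S$. We use the following observation:

(∗) If $S$ contains $X_f$ and all marked variables, then the relays after $X_f$ are d-separated from all other variables.

This holds because all their other neighbours are parents that lie in $S$.

*Case 1: $A,B\in C$.* If they are d-connected in $C$ given $S_C$, we use Lemma 4. Otherwise both are exposed. Moreover, $S$ contains a relay, since no relay is an ancestor of $C$. Let $X_f$ be the first relay in $S$. By Lemma 5 we can choose $s$ and the probabilities of $X_0,\dots,X_f$ such that $X_f$ is correlated with both $A$ and $B$ given $s$. As $A$ and $B$ are independent given $s$, Lemma 2 yields the required dependence.

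*Case 2: $A\in C$ and $B$ is a relay.* Then $A$ is exposed. If $A$ is linked through $Z_k$, we set $B=Z_k$ and use Lemma 4. Otherwise let $X_f$ be the first relay in $S\cup\{B\}$. If $X_f=B$, we use Lemma 5. If not, (∗) yields some $Z_k\notin S$, and we set $B=Z_k$. The variables $A$ and $Z_k$ are exposed and d-separated in $C$. Hence the argument of Case 1, which uses only $X_0,\dots,X_f$, makes them dependent.

*Case 3: $A=X_i$ and $B=X_j$ with $i<j$.* If there is some $Z_k\notin S$, we make both $A$ and $B$ copies of $Z_k$, which is not constant given $\mathbf 1$. Otherwise, by (∗), no relay between them lies in $S$. We make $A$ a fair coin and set $X_l=X_{l-1}Z_l$ for $i<l\le j$. Then $A=B$ given $\mathbf 1$.

This proves generic faithfulness. The description of $\operatorname{Faith}(\mathbf R_+^{\max})$ now follows from Proposition 1. □

### Proof of Theorem 2

Here a *coin* is a ground variable with a single fact, which has probability $a$ unless stated otherwise. A *gate* has one fact of probability $a$ and the bodies in the table below, each extended by the literal $\neg g$. The variables $g,s,s',r$ are new coins for every gate. A *circuit* is a coin, or a gate whose inputs $h,h'$ are the outputs of disjoint circuits.

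We write $p_h=P(h=1)$, $\lambda=a\bar a^3b$ and $\mu=a+a^2\bar a^2b$.

| Gate | Bodies | Probability of the output |
|---|---|---|
| unit | $\{s,\neg s'\}$ | $a+\lambda$ |
| delay | $\{h,s,\neg s'\}$ | $a+\lambda p_h$ |
| $i$-scaler, $i\neq2$ | $\{h,s,\neg s',r\}$ with $p_r=\pi_i$ | $a+\lambda\pi_i\,p_h$ |
| $2$-scaler | $\{h,s,\neg s'\}$ with multiplicity two | $a+\lambda(2-b)\,p_h$ |
| doubler | $\{s,s'\},\{s,\neg s',h\},\{\neg s,s',h\}$ | $\mu+2\lambda p_h$ |
| adder | $\{s,s'\},\{s,\neg s',h,h'\},\{\neg s,s',h\},\{\neg s,s',\neg h,h'\}$ | $\mu+\lambda(p_h+p_{h'})$ |

The last column holds because the distinct bodies of a gate exclude each other. The adder uses von Neumann's observation [Ne51] that the values $(1,0)$ and $(0,1)$ of $(s,s')$ are equally likely. They select $h\wedge h'$ and $h\vee h'$, whose sum is $h+h'$.

**Representing $Q$.** Two disjoint circuits with outputs $h,h'$ *represent* a polynomial $Q$ at level $l$ if $p_h-p_{h'}=\lambda^lQ$. Two coins represent $0$ at every level, and a unit and a coin represent $1$ at level one. Exchanging the two circuits changes the sign.

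Applying a delay, a scaler or a doubler to both circuits raises the level by one and multiplies $Q$ by $1$, $\pi_i$, $2-b$ or $2$, according to the table. Two adders turn representations at a common level into a representation of the sum. The polynomials $2-b$ and $\pi_i$ for $i\ne2$ generate $\mathbb Z[\pi_1,\dots,\pi_n]$. Hence we can compute a representation of every $Q$.

We obtain $\mathcal E_Q$ from such a representation by adding two coins $x,g$ and a *comparator* $y$. It has one fact of probability $a$ and the bodies

$$\{x,h,\neg g\},\qquad\{\neg x,h',\neg g\},\qquad\{h,h',\neg g\}.$$

Every variable except $y$ has exactly one child, so the ground graph is singly connected. Every variable has a fact, which gives a). Further, we find

$$P(y=1\mid x=1,h,h',g)-P(y=1\mid x=0,h,h',g)=\bar ab\,(1-g)(h-h'). \tag{4}$$

The expectation of (4) is $\bar a^2b\lambda^lQ(\pi)$, which gives c).

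**Faithfulness.** For b), assume $p_h\ne p_{h'}$ at the comparator, and let $A,B$ be d-connected given $S$. If the path between them is directed, say from $A$ to $B$, put $z=B$. Otherwise it has exactly one collider. In this case let $z$ be the first member of $S$ on the directed path that starts at the collider.

Let $W$ be the set of variables on the directed paths from $A$ and $B$ to $z$. No member of $W\setminus\{z\}$ lies in $S$. If $v\in W$ has parents in $W$, we call these one or two parents its *main parents*. Its other parents are the outputs of disjoint *side circuits*.

We claim that the members of $S$ in the side circuits of $v$ can be given values under which the probability of $v$ depends on each main parent.

First let $v\ne y$. Its probability is an increasing affine function of a Boolean function that is monotone, increasing or decreasing, in each parent. This function is a conjunction of literals or one of

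$$\neg g\wedge(ss'\vee sh\vee s'h),\qquad\neg g\wedge(ss'\vee shh'\vee s'h\vee s'h').$$

Any two parents occur in a common prime implicant. Hence there is an assignment $\sigma$ to the other parents under which the function depends on each main parent. Give the parents in $S$ their values under $\sigma$. By a), $\sigma$ retains positive conditional probability, and monotonicity prevents cancellation.

Now let $v=y$. Its probability is monotone in each of $h,h',g$. If $x$ is not a main parent, the same argument applies, with $\sigma$ taken from $x=h=h'=1$ and $g=0$. If $x$ is a main parent, we choose $g=0$ in case $g\in S$ and distinguish two cases.

- Assume that $h$ is the other main parent. Averaging (4) gives a positive multiple of $h-P(h'=1\mid\text{evidence})$, which is non-zero for some value of $h$. For $x=1$ the probability of $y$ also depends on $h$. The case of $h'$ is symmetric.
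- Assume that neither $h$ nor $h'$ is a main parent. The conditional expectations of $h-h'$ average to $p_h-p_{h'}\neq0$, so one of them is non-zero. With the corresponding evidence, $y$ depends on $x$ for $g=0$ but not for $g=1$. So it depends on $x$, and also on $g$ if $g$ is a main parent.

This proves the claim. The side circuits of different variables are disjoint, so we can make these choices simultaneously. Give arbitrary values to the remaining members of $S\setminus\{z\}$.

Condition first on the evidence among the proper ancestors of $z$. In the directed case, $A$ is not constant and all transition matrices from $A$ to $B$ are invertible. Hence $A$ and $B$ are dependent.

In the collider case, $A$ and $B$ are independent and not constant. The matrix $P(z=1\mid A,B)$ arises from the table of the collider by composing each argument with an invertible transition matrix and applying a non-constant affine function to the entries. So it depends on both arguments, and Lemma 2 yields a value of $z$ under which $A$ and $B$ are dependent.

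In both cases the remaining evidence multiplies the joint table by a positive function of $z$, which preserves the dependence. □

### Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Clearly c) implies a). The databases of a program structure can be enumerated, so Proposition 1 shows that a) implies b).

Assume b), where we may suppose that $1\in\mathcal Q$. Apply Lemma 1 to $\mathbf R_n$ and the class of isomorphic copies of the databases $\mathcal E_Q$ with $Q\in\mathcal Q$. As every $Q\in\mathcal Q$ is non-zero, Theorem 2 shows that the resulting structure is generically faithful with faithful locus $F$. This gives c). □

*Proof of Theorem 4.* a) A ground clause is specified by its random clause and a bounded number of ground variables. Hence, up to renaming, there are $2^{O(N\log N)}$ groundings of size at most $N$. Each has at most $N^22^N$ d-connected triples. For every such triple choose a non-zero polynomial $D_{A,B,s}$, which has degree at most $2N$.

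By the Schwartz–Zippel lemma [Sc80], each of these polynomials vanishes on at most a fraction $2N/(2^k-1)$ of the grid $\{j/2^k:0<j<2^k\}^n$. For $k=\lceil\gamma N\log N\rceil$ and large $\gamma$, the sum of all these fractions is at most $1/2$.

b) We first represent all non-negative integers with at most $2^j$ binary digits at a common level, by circuits of size at most $T_j$. For $j=0$ we use the representations of $0$ and $1$ at level one. An integer with at most $2^{j+1}$ digits has the form $m_0+2^{2^j}m_1$, where $m_0$ and $m_1$ have at most $2^j$ digits. Apply $2^j$ delays to the representation of $m_0$ and $2^j$ doublers to that of $m_1$, and add the results. This gives $T_{j+1}\le2T_j+O(2^j)$, so $T_j=O((j+1)2^j)$.

Now let $\pi_1=u/v$ with positive integers $u,v$ of at most $k$ digits. A bounded number of further gates represents $Q=v\pi_1-u$, regarded as a polynomial in $\pi_1$. The resulting database $\mathcal E_Q$ has ground size $O(k\log k)$. The proof of Theorem 2 applies to any representation, so $\mathbf R_2$ is generically faithful on $\mathcal E_Q$, while the given $\pi$ is unfaithful. □
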